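# Sharp Bandwidth Growth for Confined Compositions of Band-Limited Diffeomorphisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how quickly compositions of band-limited diffeomorphisms can generate fine scales when their displacement stays small. Consider $k$ maps of $\mathbb T^d$, $d\ge2$, with band limit $L$, whose partial compositions all remain within $\delta/L$ of the identity. The estimate of Taylor, Bihlo and Nave allows the effective bandwidth to grow like $(1+\delta)^k$. We prove that, for tolerances below a fixed multiple of $\delta/L$, the largest exponential growth rate is
$$\exp\Big(-(1+o(1))\frac{\log^2(1/\delta)}{2\log 2}\Big),\qquad \delta\to0,$$
which is smaller than every power of $\delta$. We also find the leading asymptotics of the logarithm of the number of maps needed to reach frequency $L\delta^{-\alpha}$, $0<\alpha\le1$, with amplitude of order $\delta/L$. Volume-preserving shears attain it. For Hermite bicubic splines on $\mathbb T^2$ under the analogous confinement, the largest stretching rate is instead of order $\delta^2$.

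## 1 Introduction

Composition lets a coarse discretization represent scales far below its grid. The characteristic mapping method uses this effect to simulate inviscid fluids [2], and Taylor, Bihlo and Nave [1] brought it to operator learning. Their method advances a field by composing learned diffeomorphisms, each taken from a finite-dimensional space.

Lemma 1 of [1] quantifies the resolution gained in this way. It bounds the effective bandwidth of $k$ composed maps with band limit $L$ by a multiple of $(1+C_2L)^k$, where $C_2$ is the largest displacement of the intermediate compositions. We ask how far this growth rate can be lowered, and answer the question as $C_2L\to0$.

### 1.1 Fine scales from small displacements

**Estimates for compositions.** The chain rule controls a composition through the sizes of its factors. Celledoni, Glöckner, Riseth and Schmeding [3] develop such estimates for higher derivatives. These estimates do not see the cancellations forced by a small total displacement. Polterovich and Sodin [4] show that dynamical constraints can restrict derivative growth, for the iterates of a single interval map. Our factors may change at every step. The closest estimate that we know in this setting is the one in [1].

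**Commutator constructions.** Agrachev and Sarychev generate high modes from low modes by iterated brackets in their controllability results [5, 6]. The cost of following a curve inside a thin tube is studied for finite-dimensional control systems in [7, 8]. Here the number of brackets must grow as the tube shrinks. We borrow recursive commutators from the Solovay–Kitaev algorithm [9], and their estimation on shrinking complex domains from Ghys [10]. High-order commutator formulas are developed in [11]. Our upper bound uses Cauchy's method of majorants, in an iteration reminiscent of Neishtadt's averaging [12].

### 1.2 Contributions

Write $\delta=C_2L$. We show that raising the band limit from $2^jL$ to $2^{j+1}L$ multiplies the number of maps by roughly $1/(2^j\delta)$. Exponential growth starts only after about $\log_2(1/\delta)$ such octaves. Multiplying their costs gives a nonasymptotic upper bound on the bandwidth. We then construct examples that match its leading constant. They remain confined for all time and place a fixed fraction of their displacement at exponentially large frequencies. Finally, we determine the order of the stretching rate for the spline space implemented in [1].

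**Organization.** Section 2 formulates the problem and Section 3 states the results. Section 4 describes the extremal examples, and Section 5 discusses limitations. The proofs are in Appendix A.

## 2 Background and Motivation

### 2.1 Composite Approximation Spaces

Let $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$ carry normalized Lebesgue measure. We identify maps with lifts $\mathrm{id}+v$, where $v$ is periodic. The norm $\|v\|_\infty$ uses the $\ell^1$ norm on vectors, and $\|Dv\|_\infty$ uses the induced operator norm. The norm $\|v\|_2$ is the usual Hilbert norm, and $|\cdot|$ is Euclidean length.

Let $\mathcal B_M$ denote the real, scalar or vector-valued, trigonometric polynomials with spectrum in $[-M,M]^d$. Define
$$\mathrm{bw}_\epsilon(f)=\min\{M\in\mathbb N_0:\operatorname{dist}_{L^2}(f,\mathcal B_M)\le\epsilon\}.$$
Using balls in place of cubes does not affect the growth rates below. For an integer $L\ge1$, let $D_L$ be the set of diffeomorphisms $\mathrm{id}+v$ with $v\in\mathcal B_L$.

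### 2.2 Confined Compositions

**Definition 1.** A *chain* of length $k$ is a sequence of diffeomorphisms $\varphi_1,\dots,\varphi_k$. Its partial compositions are $\psi_j=\varphi_j\circ\dots\circ\varphi_1$, its *composite* is $\psi_k$, and its *radius* is $\max_{j\le k}\|\psi_j-\mathrm{id}\|_\infty$. A chain in $D_L$ is *$\delta$-confined* if its radius is at most $\delta/L$.

The radius is the constant $C_2$ of [1], with the full composition included in the maximum. Taking suprema over $\delta$-confined chains of length $k$, set
$$B_\epsilon(k)=\sup\mathrm{bw}_\epsilon(\psi_k-\mathrm{id}),\qquad S(k)=\sup\|D\psi_k\|_\infty .$$
Both are nondecreasing in $k$, because $\mathrm{id}\in D_L$.

**Problem 1.** Determine the exponential growth rates of $B_\epsilon(k)$ and $S(k)$ for small $\delta$.

Throughout, $\ell=\log_2(1/\delta)$. The estimate in [1] gives a rate of order at most $2^{-\ell}$.

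## 3 Resolution Limits of Confined Compositions

### 3.1 Growth Rates

**Theorem 1.** *There is an absolute constant $c_*>0$ with the following property. For every $\eta>0$ there is $\delta_0>0$ such that, if $d\ge2$, $L\ge1$, $0<\delta<\delta_0$ and $0<\epsilon\le c_*\delta/L$, then*
$$2^{-(\frac12+\eta)\ell^2}\le\liminf_{k\to\infty}\frac{\log_2B_\epsilon(k)}k\le\limsup_{k\to\infty}\frac{\log_2B_\epsilon(k)}k\le2^{-(\frac12-\eta)\ell^2}.$$
*The same inequalities hold for $S(k)$.*

A restriction on the tolerance is needed, since $B_\epsilon(k)=0$ for $\epsilon\ge\delta/L$. The restriction on the dimension is also needed. On the circle, monotonicity bounds the Fourier coefficient of $\psi_k-\mathrm{id}$ at $\xi\ne0$ by $2/|\xi|$, so $B_\epsilon(k)$ is bounded in $k$.

The next result describes the transient that precedes exponential growth.

**Theorem 2.** *Fix $0<\alpha\le1$ and $d\ge2$. Let $k_\alpha$ be the least $k$ with $B_{\delta/(4L)}(k)\ge L\delta^{-\alpha}$. As $\delta\to0$, uniformly in $L$,*
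$$\log_2k_\alpha=\big(\alpha-\tfrac12\alpha^2+o(1)\big)\ell^2 .$$
*This remains true if all maps in the chain are required to preserve volume.*

### 3.2 The Cost of an Octave

**Spectral majorants.** Let $W(z)=\sum_{m\ge1}W_mz^m$ have nonnegative coefficients, with $W(1)<\infty$. We write $w\prec_NW$ if
$$w=\sum_{m\ge1}w_m,\qquad w_m\in\mathcal B_{mN},\qquad N\|w_m\|_\infty\le W_m .$$

**Lemma 3.** *If $v\prec_NV$ and $w\prec_NW$, then*
$$(\mathrm{id}+v)\circ(\mathrm{id}+w)-\mathrm{id}\ \prec_N\ W(z)+V\big(ze^{W(z)}\big),$$
*provided the right side is finite at $z=1$.*

Composing two pieces of a chain doubles the linear coefficient of the majorant. Confinement lets us reset that coefficient, so only the small nonlinear terms accumulate. When they become too large, we double $N$ and start again.

**Proposition 4.** *Let $d\ge1$ and $\delta\le2^{-14}$, and put*
$$J=\lfloor\ell-\log_2(640\ell)\rfloor,\qquad K_j=2^{jJ-j(j-1)/2}\quad(0\le j\le J).$$
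*Let $\psi$ be the composite of a $\delta$-confined chain of length $k$ in $D_L$.*

*(a) If $k\le K_j$, then $\mathrm{bw}_{\delta/(4L)}(\psi-\mathrm{id})\le2^jL$.*

*(b) For any $k$, put $m=\lceil k/K_J\rceil$. Then $\|D\psi\|_\infty\le2^m$. For all $\epsilon>0$ and scalar $u_0\in\mathcal B_{L_0}$,*
$$\mathrm{bw}_\epsilon(\psi-\mathrm{id})\le1+2^m\frac L\delta\log^+\frac{5\sqrt d\,\delta}{L\epsilon},$$
$$\mathrm{bw}_\epsilon(u_0\circ\psi)\le1+2^m\max\Big\{\frac L\delta,L_0\Big\}\log^+\frac{4\sqrt d\,\|u_0\|_\infty}{\epsilon}.$$

### 3.3 Hermite Spline Discretizations

The implementation in [1] uses displacements that are $C^1$ and bicubic on each cell of a uniform mesh of width $h$ on $\mathbb T^2$. Let $S^H(k)$ be the supremum of $\|D\psi_k\|_\infty$ over chains of $k$ such diffeomorphisms with radius at most $\delta h$.

**Theorem 5.** *There are absolute constants $c,C,\delta_0>0$ such that, for every mesh and $0<\delta<\delta_0$,*
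$$c\delta^2\le\liminf_{k\to\infty}\frac{\log S^H(k)}k\le\limsup_{k\to\infty}\frac{\log S^H(k)}k\le C\delta^2 .$$

Confined spline chains can therefore stretch much faster than band-limited ones. The jumps in their second derivatives give direct access to small scales.

## 4 Extremal Examples

It suffices to construct examples for $d=2$ and $L=1$. Additional coordinates can be left fixed. Replacing each $\varphi$ by $\varphi(L\,\cdot)/L$ multiplies frequencies by $L$, and divides radii and tolerances by $L$.

### 4.1 A Cascade of Shears

A *shear field* with wavevector $\xi\ne0$ is
$$X(x)=|\xi|^{-1}\xi^\perp\cos(\xi\cdot x+\theta),\qquad \xi^\perp=(-\xi_2,\xi_1).$$
Its flow is exactly $\mathrm{id}+tX$, and it preserves area. We call the wavevector and the shear *basic* if $\xi\in\{-1,0,1\}^2$. Basic shears and their inverses lie in $D_1$.

**Proposition 6.** *Fix $0<\eta<1/4$ and $P\ge2$, and put $\beta=(\frac12+\eta)^{-1}$. There are $C,a_0>0$ with the following property. Let $0<a<a_0$, $1\le N\le a^{\eta-1}$ and $|t|\le a$. For every shear field $X$ with integer wavevector $|\xi|\le N$, some chain of basic shears has composite $g$, radius $r$ and length $T$ satisfying*
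$$\|g-\mathrm{id}-tX\|_{C^2}\le a^P,\qquad r\le Ca\log(1/a),$$
$$\log_2T\le\log_\beta N\cdot\log_2\frac1{a\sqrt N}+C\log(1/a).$$

### 4.2 Copying a Diffeomorphism to a Small Scale

Once high-frequency shears are available, other deformations at the same scale cost only a polynomial factor more.

**Proposition 7.** *Let $F:\mathbb R^2\to\mathbb R^2$ be the time-one map of a smooth, time-dependent, $2\pi$-periodic vector field, and let $\mu>0$. There is $A=A(F,\mu)$ with the following property. For every $\eta>0$ and all sufficiently large integers $n$, some chain in $D_1$ has radius at most $A/n$, length at most $2^{(\frac12+\eta)(\log_2n)^2}$, and composite $\Psi$ satisfying*
$$\|n\Psi(\cdot/n)-F\|_{C^2(\mathbb R^2)}\le\mu .$$

### 4.3 A Confined Chaotic Map

We will repeat the copy indefinitely. Both its confinement and its production of fine scales must therefore survive perturbation. We arrange this by placing a Plykin attractor in each cell of a trapping lattice.

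**Lemma 8.** *There are a map $F$ as in Proposition 7 and constants $\mu,c,m_0>0$ with the following property. Let $n\ge1$ be an integer. Let $G$ be a smooth diffeomorphism of $\mathbb R^2$ such that $G-\mathrm{id}$ is $2\pi n$-periodic and $\|G-F\|_{C^2}\le\mu$. Then for all $m\ge0$,*
$$\|G^m-\mathrm{id}\|_\infty\le4\pi,\qquad\|DG^m\|_\infty\ge2^m.$$
*For $m\ge m_0$, every $2\pi n$-periodic $C^1$ field $g$ satisfies*
$$\|G^m-\mathrm{id}-g\|_2+2^{-m}\|\partial_1g\|_2\ge c,\tag{1}$$
*where the norms are normalized on a period cell.*

## 5 Conclusion

For small $\delta$, the growth rate of order $\delta$ in the bandwidth estimate of [1] can be lowered to $2^{-(1/2+o(1))\ell^2}$. In dimensions $d\ge2$ the constant $1/2$ is optimal.

**Extensions.** Proposition 4 also applies near rigid translations. Suppose that $\|\psi_j-\mathrm{id}-c_j\|_\infty\le\delta/L$ for constant vectors $c_j$, with $c_0=0$. Then the maps $x\mapsto\varphi_j(x+c_{j-1})-c_j$ form a confined chain.

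The lower bound passes to transported fields. For $u_0=e^{iLx_j}$ and $\psi=\mathrm{id}+w$, we have $u_0\circ\psi=u_0(1+iLw_j)+O(\delta^2)$, and multiplication by $u_0$ only shifts the spectrum. Hence the lower bound of Theorem 1 holds for the largest bandwidth among the transports of $\cos Lx_j$ and $\sin Lx_j$, $j=1,2$, at a tolerance of order $\delta$.

**Outlook.** These results are asymptotic in $\delta$. They give no improvement when $C_2L$ is of order one or larger, as one expects in developed turbulence. The examples for Theorem 1 use compressible maps. We do not know whether volume-preserving chains attain that rate for all time, although they attain the transient law of Theorem 2.

## A Proofs for Sections 3 and 4

### A.1 Section 3.2

For $f\in\mathcal B_M$, Bernstein's inequality states that $\|\partial_if\|_\infty\le M\|f\|_\infty$. It holds for vector-valued $f$ by duality. Together with Taylor's formula, it gives
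$$|D^nf(x)[y_1,\dots,y_n]|_1\le M^n\|f\|_\infty\prod_i|y_i|_1,\qquad|f(x+iy)|_1\le e^{M|y|_1}\|f\|_\infty.\tag{2}$$

*Proof (of Lemma 3).* The displacement is $w+v\circ(\mathrm{id}+w)$, and
$$v\circ(\mathrm{id}+w)=\sum_{m\ge1}\sum_{n\ge0}\frac1{n!}\sum_{m_1,\dots,m_n}D^nv_m[w_{m_1},\dots,w_{m_n}].$$
The term $D^nv_m[w_{m_1},\dots,w_{m_n}]$ belongs to $\mathcal B_{(m+m_1+\dots+m_n)N}$. By (2), $N$ times its norm is at most $V_mm^n\prod_iW_{m_i}$. Grouping the terms by $m+m_1+\dots+m_n$ gives the majorant $\sum_mV_mz^me^{mW(z)}$. Finiteness at $z=1$ justifies the rearrangement. ∎

*Proof (of Proposition 4).* A *segment* is a composition of consecutive maps of the chain, possibly empty. It has the form $\psi_{i'}\circ\psi_i^{-1}$, so its displacement $w$ satisfies $\|w\|_\infty\le2\delta/L$. Put
$$\kappa=\frac1{10\ell},\qquad N_j=2^jL,\qquad a_j=2^{j+2}\delta,\qquad\rho_j=\kappa/a_j .$$
Then $\rho_j\ge16\cdot2^{J-j}$, and every segment satisfies
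$$N_j\|w\|_\infty\le a_j/2.\tag{3}$$

We prove the following statement for $0\le j\le J$.

> $(H_j)$ There is a series $R$ with terms of degree at least two and $R(\rho_j)\le\kappa$, such that $w\prec_{N_j}a_jz+R$ for every segment of length at most $K_j$.

For $j=0$, take $R=0$. Assume $(H_j)$ with $j<J$, drop the subscript $j$, and put $Q=J-j$.

**Step 1: a recursion for majorants.** Define $R^{(0)}=R$, $W^{(q)}=az+R^{(q)}$ and
$$R^{(q+1)}=R^{(q)}+R^{(q)}\big(ze^{W^{(q)}}\big)+az\big(e^{W^{(q)}}-1\big).$$
These definitions give
$$W^{(q)}+W^{(q)}\big(ze^{W^{(q)}}\big)=2az+R^{(q+1)}.\tag{4}$$
For $r\ge1$, the weighted sum $|W|_r=\sum_mW_mr^{\lceil m/2\rceil}$ is submultiplicative. Let $r_q=\rho e^{-4\kappa q}$ and $t_q=|R^{(q)}|_{r_q}$. Since $Q\le\ell$, we have $r_q\ge\rho/2$ for $q\le Q$. We claim that
$$t_q\le\kappa/4\qquad(0\le q\le Q).\tag{5}$$

Because $\lceil m/2\rceil\le m-1$ for $m\ge2$, we have $t_0\le R(\rho)/\rho\le a\le\kappa/16$. Suppose that (5) holds up to some $q<Q$. Then $|W^{(q)}|_{r_q}\le2\kappa$, so
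$$\big|R^{(q)}(ze^{W^{(q)}})\big|_{r_{q+1}}\le\sum_mR^{(q)}_m\,r_{q+1}^{\lceil m/2\rceil}e^{2\kappa m}\le t_q .$$
Split the last term of the recursion as $az(e^{az}-1)+aze^{az}(e^{R^{(q)}}-1)$. The two weighted sums are at most
$$a(e^{a\rho}-1)\le a\qquad\text{and}\qquad\kappa e^\kappa(e^{t_q}-1)\le2\kappa t_q.$$
Thus $t_{q+1}+a\le2(1+\kappa)(t_q+a)$. Iterating, and using $(1+\kappa)^\ell\le2$, gives
$$t_{q+1}\le4a2^{q+1}\le a\rho/4=\kappa/4.$$
This proves (5).

**Step 2: resetting the linear term.** We show by induction on $q\le Q$ that $w\prec_NW^{(q)}$ for segments of length at most $2^qK_j$. The case $q=0$ is $(H_j)$. Split a segment of length at most $2^{q+1}K_j$ into two of length at most $2^qK_j$. Lemma 3 and (4) give $w\prec_N2az+R^{(q+1)}$. In this decomposition, (3) and (5) imply
$$N\|w_1\|_\infty\le\frac a2+R^{(q+1)}(1)\le\frac a2+\frac{t_{q+1}}{r_{q+1}}\le a .$$
Hence $w\prec_NW^{(q+1)}$.

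**Step 3: doubling the band limit.** For a segment of length at most $2^QK_j=K_{j+1}$, set $w'_m=w_{2m-1}+w_{2m}\in\mathcal B_{2mN}$. At scale $2N$, the terms with $m\ge2$ are majorized by
$$R'(z)=2\sum_{m\ge2}\big(R^{(Q)}_{2m-1}+R^{(Q)}_{2m}\big)z^m.$$
We have $R'(\rho/2)\le2t_Q\le\kappa/2$, and so $R'(1)\le\kappa/\rho=a$. By (3), $2N\|w'_1\|_\infty\le a+R'(1)\le2a$. This proves $(H_{j+1})$.

**Step 4: conclusions.** For (a), the statement $(H_j)$ gives
$$\|w-w_1\|_2\le\frac{R(1)}{N_j}\le\frac\kappa{\rho_j^2N_j}=\frac{4\delta}{L\rho_j}\le\frac\delta{4L}.$$

For (b), let $W$ be the majorant in $(H_J)$. If $|y|_1\le1/N_J$, then (2) gives
$$\|Dw(x+iy)\|\le\sum_nnW_ne^n\le W(\rho_J)\le2\kappa\le1 .$$
A segment of length at most $K_J$ is therefore $2$-Lipschitz on this strip. As it preserves $\mathbb R^d$, it at most doubles imaginary parts.

The map $\psi$ is a composition of $m$ such segments, and $N_J\le L/\delta$. Hence $\psi$ is $2^m$-Lipschitz on the strip $|y|_1\le\sigma:=2^{-m}\delta/L$, where it satisfies $|\psi-\mathrm{id}|_1\le3\delta/L$. Parseval's identity on the $2d$ tori $y=\pm\sigma e_i$ gives
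$$\operatorname{dist}_{L^2}(\psi-\mathrm{id},\mathcal B_M)\le3\sqrt{2d}\,(\delta/L)e^{-\sigma M}.$$
This is the first bandwidth bound. For the second, take $\sigma=2^{-m}/\max\{L/\delta,L_0\}$. On that strip $|u_0\circ\psi|\le e\|u_0\|_\infty$ by (2), and the same argument applies. ∎

### A.2 Section 4.1

We use the bracket $[u,v]=Du\,v-Dv\,u$. With this sign, compositions of flows obey the Baker–Campbell–Hausdorff (BCH) formula as formal series in time. For $\mathbf u=(u_1,\dots,u_4)$, put $\mathcal Q(\mathbf u)=[u_1,u_2]+[u_3,u_4]$.

*Proof (of Proposition 6).* Constants with numerical subscripts depend only on $\eta$. Constants $C_p$ may also depend on an integer $p\ge2$ chosen in Step 4. We take $a$ small in terms of $p$ and $\eta$.

**Step 1: splitting a wavevector.** There are $\lambda=\lambda(\eta)<1$ and $c_0>0$ such that every nonbasic integer $\xi\ne0$ splits into integer vectors $\xi=\xi'+\xi''$ with
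$$|\xi'|,|\xi''|\le\lambda|\xi|,\qquad|\omega|\ge c_0|\xi|^2,\qquad\text{where }\omega=\xi''\cdot\xi'^\perp.$$
If $|\xi|\ge4/\eta$, take $\xi'$ to be a nearest lattice point to $(\xi+\eta\xi^\perp)/2$. Then $|\omega|\ge\eta|\xi|^2/4$ and
$$|\xi'|,|\xi''|\le|\xi|/\beta.\tag{6}$$
Only finitely many vectors remain. By symmetry write them as $(m,n)$ with $m\ge2$ and $0\le n\le m$. Use $(m-1,n)+(1,0)$ if $n>0$, and $(m-1,1)+(1,-1)$ if $n=0$. In both cases the summands are independent and strictly shorter.

Put $\theta_1=\xi'\cdot x+\theta'$ and $\theta_2=\xi''\cdot x+\theta''$. Direct computation gives
$$[\xi'^\perp\cos\theta_1,\xi''^\perp\cos\theta_2]=\omega\big(\xi'^\perp\sin\theta_1\cos\theta_2+\xi''^\perp\cos\theta_1\sin\theta_2\big).$$
Adding the same identity with phases $\theta_1+\pi/2$ and $\theta_2-\pi/2$ gives $\omega\xi^\perp\sin(\theta_1+\theta_2)$. Thus any shear field $X$ with wavevector $\xi$ satisfies
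$$\mathcal Q(\mathbf X)=\gamma|\xi|X,\qquad c_0\le\gamma\le1,\tag{7}$$
for four shear fields $\mathbf X=(X_1,\dots,X_4)$ with wavevectors $\xi'$ or $\xi''$.

**Step 2: a commutator word.** Conjugate by the dilation $x\mapsto|\xi|x$, so that (7) becomes $\mathcal Q(\mathbf X)=\gamma X$. Let $\mathcal A_\sigma$ be the space of bounded holomorphic vector fields on $|\operatorname{Im}x|<\sigma$, with supremum norm $\|\cdot\|_{(\sigma)}$. Put $\sigma_1=1/\lambda$ and $\sigma_2=(1+\sigma_1)/2$. The norms $\|X_i\|_{(\sigma_1)}$ are bounded by an absolute constant.

We use the following form of Mal'cev's theorem [13]. In a free nilpotent Lie algebra over $\mathbb Q$, with the BCH product, every element has a positive integer multiple in the group generated by the free generators. Apply this in nilpotency class $p$. We obtain a group word $\mathsf w$ and an integer $b\ge1$, depending only on $p$, such that
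$$\mathsf w(e^{su_1},\dots,e^{su_4})=\exp\big(bs^2\mathcal Q(\mathbf u)\big)+O(s^{p+1})\tag{8}$$
as formal series in $s$.

Define $\mathcal W(\mathbf u)=\mathsf w(\mathrm{id}+u_1,\dots,\mathrm{id}+u_4)-\mathrm{id}$. For small $u\in\mathcal A_{\sigma_1}$, the inverse displacement solves $\tilde u=-u\circ(\mathrm{id}+\tilde u)$. This is a contraction on a slightly narrower strip, so $\tilde u$ depends holomorphically on $u$ and is bounded by $\|u\|_{(\sigma_1)}$. Consequently $\mathcal W$ is a bounded holomorphic map from a ball in $\mathcal A_{\sigma_1}^4$, of radius depending on $p$ and $\eta$, into $\mathcal A_{\sigma_2}$.

Its constant and linear terms vanish by (8). Since $e^{su}=\mathrm{id}+su+O(s^2)$, its quadratic term is $b\mathcal Q$. By Cauchy's estimates, on a ball of radius $O(\varepsilon)$ the map $b\mathcal Q$ has Lipschitz constant at most $C_0b\varepsilon$. The remainder has Lipschitz constant at most $C_p\varepsilon^2$.

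The flows of $X_i$ and $X$ are linear in time. Hence (8) and the Schwarz lemma in $s$ give
$$\|\mathcal W(s\mathbf X)-b\gamma s^2X\|_{(\sigma_2)}\le C_p|s|^{p+1}.$$
Now suppose that $0\le s\le\varepsilon$ and $\|u_i-sX_i\|_{(\sigma_1)}\le\varepsilon E$, with $E\le1$. For $\varepsilon$ small in terms of $p$, the preceding estimates give
$$\|\mathcal W(\mathbf u)-b\gamma s^2X\|_{(\sigma_2)}\le\Delta:=C_1b\varepsilon^2E+C_p\varepsilon^{p+1}.\tag{9}$$
It is essential that $C_1$ does not depend on $p$.

**Step 3: the recursion.** Say that $\xi$ has *error at most $E$* if the following holds in the original coordinates. For every phase and every $|t|\le a$, our chain has a composite $g$ with
$$\|g-\mathrm{id}-tX\|_{(1/|\xi|)}\le aE.$$
For basic $\xi$ we use a single shear, with error zero.

Suppose that $\xi'$ and $\xi''$ have error at most $E\le1$. Rescale as in Step 2, and put $\varepsilon=a|\xi|\le a^\eta$. After changing the phase if necessary, the rescaled time satisfies $0\le t\le\varepsilon$. Take
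$$n=\lceil1/(b\gamma\varepsilon)\rceil\le2/(bc_0\varepsilon),$$
and choose $s\in[0,\varepsilon]$ with $nb\gamma s^2=t$. Substitute the chains approximating $\mathrm{id}+sX_i$ into $\mathsf w$, using exact inverse chains for inverse letters. Call the composite $G$, and set $g=G^n$.

By (9), $G$ is within $\Delta$ of $\mathrm{id}+(t/n)X$ on the strip of width $\sigma_2$. Since $t+n\Delta=O(\varepsilon)$, the first $n$ iterates of either map send the strip of width $1$ into that strip. There the exact shear has Lipschitz constant $1+O(t/n)$. Therefore
$$\|G^i-\mathrm{id}-(it/n)X\|_{(1)}\le2n\Delta\qquad(0\le i\le n).\tag{10}$$
It follows that $\xi$ has error at most $C_2E+C_pa^{\eta(p-1)}$.

**Step 4: accuracy and radius.** The recursion has depth at most $C_3\log(1/a)$. All errors are therefore at most $C_pa^{\eta(p-1)-C_4}$. Choose $p$ with $\eta(p-1)-C_4\ge P+2$. For small $a$, the condition $E\le1$ then holds at every stage. Cauchy's estimates bound the $C^2$ error by a constant times $aEN^2$, which is at most $a^P$.

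In the original coordinates, a completed letter of $\mathsf w$ moves real points by at most $3a$. By (10), so does each $G^i$ with $i\le n$. A partial composition of an inverse chain is the inverse composite followed by a partial composition of the original chain. Each level of the recursion thus adds at most $C_pa$ to the radius, which proves the radius bound.

**Step 5: length.** The step at $\xi$ multiplies the maximal length by at most $C_p/(a|\xi|)$. Consider a branch of the recursion. It contains boundedly many vectors shorter than $4/\eta$. By (6), the $i$-th shortest of the remaining vectors has length at least $\beta^i$. Since $aN\le1$,
$$\log_2T\le\sum_{1\le i\le\log_\beta N}\log_2\frac1{a\beta^i}+C\log(1/a).$$
The sum is at most $\int_0^{\log_\beta N}\log_2(1/(a\beta^s))\,ds=\log_\beta N\cdot\log_2(1/(a\sqrt N))$. ∎

### A.3 Section 4.2

*Proof (of Proposition 7).* Truncate the Fourier series of the generating field, changing $F$ by at most $\mu/2$ in $C^2$. Call the truncated field $Z_t$, and put $Z_t^n(x)=Z_t(nx)/n$. This field has boundedly many modes, with frequencies $O(n)$.

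For a nonzero frequency $\xi$, choose a coordinate vector $\nu$ not parallel to $\xi$, and put $\zeta=\xi-\nu$. Then
$$[\zeta^\perp e^{i\zeta\cdot x},\nu e^{i\nu\cdot x}]=i\big((\zeta\cdot\nu)\zeta^\perp-(\nu\cdot\zeta^\perp)\nu\big)e^{i\xi\cdot x}.$$
The scalar product of this coefficient with $\xi$ is $-i\,\nu\cdot\xi^\perp$, which has modulus at least one. So each mode at $\xi$ is a combination of this bracket and $\xi^\perp e^{i\xi\cdot x}$, with coefficients polynomially bounded in $n$.

Taking real parts, we write $Z_t^n$ as a constant plus boundedly many terms $cX$ and $[X,Y]$. Here $X$ is a shear field of frequency $O(n)$, $Y\in\mathcal B_1$, and $|c|,\|Y\|_\infty\le n^C$.

Let $s=n^{-q}$ and $\tau=s^3$, for a fixed integer $q$. Represent the constant term by a translation and $cX$ by $\mathrm{id}+\tau cX$. Represent a bracket by
$$(\mathrm{id}-sX)\circ(\mathrm{id}-s^2Y)\circ(\mathrm{id}+sX)\circ(\mathrm{id}+s^2Y)=\mathrm{id}+\tau[X,Y]+O(n^Cs^4).$$
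This expansion holds in $C^2$ by Taylor's formula, because the two shears are exact inverses. Composing the terms gives $\mathrm{id}+\tau Z_t^n+O(n^Cs^4)$ in $C^2$, with a larger $C$ independent of $q$. Choose $q\ge C+3$. For large $n$, all amplitudes are then at most $n^{-2}$, and $\mathrm{id}\pm s^2Y\in D_1$.

Replace every shear by the chain of Proposition 6. Use a small parameter $\eta'$ there, with $a=n^{-1-2\eta'}$ and $N$ a constant multiple of $n$. This is allowed because $(1+2\eta')(1-\eta')>1$. For large fixed $P$, the error remains $O(n^Cs^4)$ in $C^2$. To see this, replace the factors from the innermost one outward, and use the polynomial $C^3$ bounds on the exact factors.

In the coordinate $y=nx$, the resulting step is $\mathrm{id}+\tau Z_t+o(\tau)$ in $C^2(\mathbb R^2)$, uniformly in $t$. Compose these steps for $t=0,\tau,\dots,1-\tau$. On $2$-jets, this is Euler's scheme for the flow and its first two variational equations, with errors $o(\tau)$ per step. The discrete Gronwall inequality gives uniform $C^2$ convergence to the time-one map of $Z_t$.

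Completed steps move points by at most $(\sup_t\|Z_t\|_\infty+o(1))/n$ in total. An incomplete step adds $O(a\log(1/a))=o(1/n)$. We may thus take $A=\sup_t\|Z_t\|_\infty+1$. The binary logarithm of the length is at most
$$\frac{\frac12+2\eta'}{-\log_2(\frac12+\eta')}(\log_2n)^2+O(\log n).$$
Taking $\eta'$ small completes the proof. ∎

### A.4 Section 4.3

*Proof (of Lemma 8).* By Plykin's construction [14], there is a smooth orientation-preserving embedding $\Pi$ of a closed disc $\mathbb D$ into its interior that has a hyperbolic attractor with one-dimensional stable and unstable bundles. Place $\mathbb D$ in $(-\frac14,\frac14)^2$, centred at the origin.

Replace $\Pi$ by a high iterate. Hyperbolicity then provides a small neighbourhood $U$ of the attractor, and a continuous field of closed unstable cones over $\overline U$, with these properties:

1. $\Pi(\overline U)\subset U$, and $D\Pi$ maps the cones strictly into the cones.
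2. Unit vectors $v$ in the cones satisfy $|D\Pi\,v|>2$ and $|\det D\Pi|<|D\Pi\,v|$.

The determinant inequality follows from contraction of the stable bundle. After conjugating by a rotation, we may assume that the cones contain the horizontal direction over some small coordinate square $\Sigma\subset U$.

Let $F_0(x)=(x_1-\frac12\sin x_1,\ x_2-\frac12\sin x_2)$. The disc theorem [15] states that two orientation-preserving embeddings of a closed disc in a connected oriented surface differ by a compactly supported isotopy. Hence there is a diffeomorphism $\Theta$ with $\Theta\circ F_0=\Pi$ on $\mathbb D$, isotopic to the identity with support in $(-\frac14,\frac14)^2$. Extend it periodically and put $F=\Theta\circ F_0$. Both factors are isotopic to the identity through maps with periodic displacement, so $F$ is a time-one map as required.

**Confinement.** For every integer $j$, each sign and $i=1,2$, the map $F$ sends $\{\pm x_i\le2\pi j+1\}$ into $\{\pm x_i\le2\pi j+0.6\}$. If $\mu<0.4$, all these half-planes are forward invariant under $G$. No coordinate of an orbit can therefore change by more than $2\pi$.

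**Stretching.** For small $\mu$, properties 1 and 2 hold for $G$ on each translate of $U$ by $2\pi\mathbb Z^2$. Take a horizontal segment crossing a translate of $\Sigma$. Its $m$-th image is tangent to the cones and has speed at least $2^m$. This proves the derivative bound.

If a curve has unit tangent $v$ in the cones and curvature $\chi$, its image has curvature at most
$$\frac{|\det DG|\,\chi+|DG\,v|\,|D^2G[v,v]|}{|DG\,v|^3}\le\frac\chi4+C .$$
All images of the segment therefore have curvature at most a constant $\chi_0\ge1$, independent of $G$ and $m$.

**Oscillation.** Put $r=1/(4\chi_0)$. For large $m$, partition the segment into intervals $I$ whose $m$-th images have length between $r$ and $2r$. The $i$-th image of $I$ has length at most $2r2^{i-m}$. In particular, $|I|\le2^{-m}$.

By the curvature bound, $\log|DG\,v|$ is uniformly Lipschitz in arclength along each image. Summing over $i<m$ shows that the oscillation of $\log|\partial_1G^m|$ on $I$ is bounded by a constant. Thus $|\partial_1G^m|\ge c/|I|$ on $I$.

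The tangent of $G^m(I)$ turns through at most half a radian. Hence the component of $G^m$ in one fixed direction has derivative at least $c'/|I|$ on $I$. For large $m$, the same holds for $f=G^m-\mathrm{id}$, with constant $c'/2$. Therefore
$$\inf_{z\in\mathbb R^2}\int_I|f-z|^2\ge c''|I|.$$
Take $z$ to be the mean of $g$ on $I$. Poincaré's inequality gives
$$c''|I|\le2\int_I|f-g|^2+2\cdot4^{-m}\int_I|\partial_1g|^2 .$$
Sum over $I$, integrate over the horizontal segments, and sum over the $n^2$ translates of $\Sigma$. These translates occupy a fixed fraction of the period cell, so (1) follows. ∎

### A.5 Section 3.1

*Proof (of Theorem 1).* By Proposition 4(b), both upper rates are at most $1/K_J=2^{-J(J+1)/2}$. Since $J=\ell-O(\log\ell)$, this proves the upper bounds.

For the lower bounds, take $d=2$ and $L=1$. Apply Proposition 7 to the $F$ and $\mu$ of Lemma 8, with parameter $\eta/2$ and $n=\lceil(A+4\pi)/\delta\rceil$. For small $\delta$, the chain has length $T\le2^{(1/2+\eta)\ell^2}$. Let $\Psi$ be its composite. Lemma 8 applies to $G=n\Psi(\cdot/n)$. Any number of repetitions of the chain therefore has radius at most $(4\pi+A)/n\le\delta$, and $S(mT)\ge2^m$.

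Let $g$ be the orthogonal projection of $\Psi^m-\mathrm{id}$ onto $\mathcal B_M$. Then $\|\partial_1g\|_2\le M\delta$. For $m\ge m_0$, rescaling (1) gives
$$n\|\Psi^m-\mathrm{id}-g\|_2+2^{-m}M\delta\ge c .$$
If $M\le c2^{m-1}/\delta$, the distance from $\Psi^m-\mathrm{id}$ to $\mathcal B_M$ is at least $c/(2n)>c_*\delta$. Here $c_*$ can be chosen absolute, since $A$ and $c$ do not depend on $\eta$. Hence $B_\epsilon(mT)\ge c2^{m-1}/\delta$ for $\epsilon\le c_*\delta$. By monotonicity in $k$, both lower rates are at least $1/T$. ∎

*Proof (of Theorem 2).* Put $j=\min\{J,\lceil\alpha\ell\rceil-1\}$, so that $2^j<\delta^{-\alpha}$. Proposition 4(a) gives $k_\alpha>K_j$, and
$$\log_2K_j=\big(\alpha-\tfrac12\alpha^2\big)\ell^2-O(\ell\log\ell).$$

For the converse, take $d=2$ and $L=1$. Apply Proposition 6 with $P=2$ and
$$a=\delta^{1+2\eta},\quad N=\lceil\delta^{-\alpha}\rceil,\quad X=(0,\cos Nx_1),\quad n=\Big\lceil\frac\delta{2a}\Big\rceil,\quad t=\frac\delta{2n}.$$
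Since $ntN\le1$, for all $i\le n$ we have
$$\|g^i-\mathrm{id}-itX\|_\infty\le na^2(1+tN)^n=o(\delta).$$
The chain repeated $n$ times thus has radius at most $\delta/2+o(\delta)$. Its final displacement has $L^2$ distance at least $\delta/(2\sqrt2)-o(\delta)>\delta/4$ from $\mathcal B_{N-1}$. Therefore
$$\log_2k_\alpha\le\frac{\alpha(1+2\eta-\alpha/2)}{\log_2\beta}\,\ell^2+O(\ell).$$
Let $\delta\to0$ and then $\eta\to0$. All maps used are area-preserving shears, which proves the last assertion. ∎

### A.6 Section 3.3

*Proof (of Theorem 5).* Rescale so that $h=1$.

**Upper bound.** Every segment has displacement at most $2\delta$. Equivalence of norms on bicubic polynomials, together with $C^1$ continuity, gives $\operatorname{Lip}(D\varphi_i)\le C\delta$.

Suppose that all segments of length less than $m$ are $2$-Lipschitz, and let $\mathrm{id}+w$ be a segment of length $m$. Differentiating the chain rule almost everywhere gives $m$ terms, each bounded by $8C\delta$. Landau's interpolation inequality then yields
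$$\|Dw\|_\infty^2\le C'\|w\|_\infty\operatorname{Lip}(Dw)\le C''m\delta^2 .$$
By induction, all segments of length at most $1/(C''\delta^2)$ are $2$-Lipschitz. This proves the upper bound.

**Lower bound.** Let $s$ be the $1$-periodic $C^1$ cubic spline equal to $y(1-y)(1-2y)$ on $[0,1]$. On $[-1,1]$ it equals $y+3y^2+2y^3-6y_+^2$. For small $b$ with $1/b\in\mathbb N$, put
$$f(y)=\frac{s(y-2b)-4s(y-b)+6s(y)-4s(y+b)+s(y+2b)}{24b}.$$
Fourth differences annihilate cubics, so $f$ is supported within $2b$ of $\mathbb Z$. The term $-6y_+^2$ gives $f(0)=0$, $f'(0)=1$ and $|f|\le b$.

Let $H(x)=(x_1+f(x_2),x_2)$ and $V(x)=(x_1,x_2+f(x_1))$. The shear with profile $b^2f$ is a product of five spline shears of amplitude $O(b)$, each conjugated by a translation of size at most $2b$. Translations belong to the spline space. Repeating $b^{-2}$ times realizes each of $H^{\pm1}$ and $V^{\pm1}$ exactly, with length $O(b^{-2})$ and radius $O(b)$.

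The commutator $\Gamma=H\circ V\circ H^{-1}\circ V^{-1}$ fixes every point that has a coordinate farther than $3b$ from $\mathbb Z$. It moves points by at most $4b$, so it preserves each of the remaining small squares. All repetitions of its chain therefore have radius $O(b)$. Moreover, $\Gamma(0)=0$ and
$$D\Gamma(0)=\begin{pmatrix}3&-1\\1&0\end{pmatrix},$$
which has the eigenvalue $(3+\sqrt5)/2>1$. Taking $b$ comparable to a sufficiently small multiple of $\delta$ gives a confined chain with growth rate at least $c\delta^2$. ∎
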